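# Adaptive Variational Inference for Sparse Deep Networks: A Proof Without Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Song and Cheng proved that the variational posterior of a spike-and-slab ReLU network, with width and sparsity selected from the data, contracts at the rate of the best architecture. We give a short, self-contained proof for the untempered likelihood and for both uniform and Gaussian slabs. The usual estimate of the variational objective near the best network holds near every network, and averaging it over the variational posterior removes the need for tests. The adaptive theorem then follows from the inequalities of Jensen and Markov and the convergence of two series. The same argument gives the fixed-architecture theorem, apart from one boundary case that we settle separately.

## 1 Introduction

Sparse deep ReLU networks estimate smooth regression functions at nearly the minimax rate [2], and so does the posterior under a spike-and-slab prior on their coefficients [3]. Since that posterior is hard to sample, it is often replaced by a variational Bayes (VB) approximation, which maximizes the evidence lower bound (ELBO) over a simple family.

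Bai, Song and Cheng [1] justified this replacement. Their Theorem 4.1 bounds the Hellinger risk of the VB posterior for a given architecture. Their Theorem 5.1 shows that selecting the width and sparsity by a penalized ELBO attains the rate of the best architecture. Such results have short proofs when the likelihood is *tempered*, that is, raised to a power below one. The likelihood in [1] is untempered, and the proof there goes through tests and covering numbers.

In this paper we reprove both theorems from one observation. Write the negative ELBO, up to a constant, as $J(q)=\int l_n\,dq+\mathrm{KL}(q\|\pi)$, where $l_n$ is the negative log-likelihood ratio. The standard inequality for tempered posteriors says that, with probability at least $1-e^{-t}$,
$$
2n\int d^2(P_\theta,P_0)\,dq\le J(q)+\mathrm{KL}(q\|\pi)+2t\qquad\text{for all }q .
$$
For the minimizer $\widehat q$ of $J$, the only obstacle is the extra KL term. Comparing $\widehat q$ with a narrow distribution placed at a network $\theta$ gives $J(\widehat q)\le l_n(\theta)+A$, where $A$ is a complexity term. This comparison is usually made at the best approximating network, but it is valid at every $\theta$. Averaging it over $\theta\sim\widehat q$ cancels the likelihood and leaves $\mathrm{KL}(\widehat q\|\pi)\le A$.

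For a fixed architecture and a uniform slab, $A$ is constant and this is the whole argument. Otherwise $A$ depends on $\theta$, and one exponential moment under the prior handles both unbounded weights and unknown architecture. The resulting bounds are nonasymptotic, and they do not need the balance condition of [1].

### 1.1 Related work

The proof in [1] follows [4]. It combines local Hellinger tests with the covering bound of [2] and imports an ELBO estimate from [5]. For adaptation it adds a truncated prior, a second covering computation, a lower bound on the evidence, a tail bound for the exact posterior, and a transfer of that bound to the selected model. The covering bound applies to bounded coefficients, so on this route a Gaussian slab calls for a further truncation. The later paper [6] and the general theories [7], [8], [9] also treat the untempered case through tests. Of these ingredients we keep only the ELBO estimate, which we prove in full.

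Test-free arguments for tempered posteriors appear in [10]–[13], and for networks in [5] and recently [14]. The work closest to ours in method is that of T. Zhang [11]. Our inequality (11) is a variant of his Theorem 2.1, and his Theorem 3.1 reduces the untempered case to a lower bound on an empirical term. He obtains that lower bound from an upper-bracketing cover of the model (his Corollary 3.3), whereas we obtain it from the optimality of $\widehat q$. The device of splitting off a power of the likelihood ratio and bounding it uniformly goes back to Walker and Hjort [10].

The narrow comparison distributions and the layerwise perturbation estimate follow [5] and [2]. Inequalities that hold at every parameter are familiar as regret bounds for Bayesian mixtures [15] and as codelength bounds for penalized likelihood [16]. Our contribution is to use such an inequality for the ELBO in place of the tests, covers and sieves.

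### 1.2 Notations

We write $x\wedge y$ and $x\vee y$ for the minimum and maximum. The constants $C,K,K'$ depend only on the fixed quantities $\sigma,B_0,\sigma_0,B,\lambda,a$ introduced below, and $C$ may change from line to line. The quantities $p,L,N,s,f_0$ may all depend on $n\ge3$.

## 2 Regression With Sparse Bayesian Networks

We observe $n$ independent pairs
$$
Y_i=f_0(X_i)+\epsilon_i,\qquad X_i\sim\mathcal U([-1,1]^p),\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),
$$
with $\epsilon_i$ independent of $X_i$ and $\sigma$ known. The law of one pair is $P_0$.

### 2.1 Deep ReLU networks

A network $f_\theta$ is a composition of $L$ affine maps, with the coordinatewise ReLU applied between consecutive maps. Every hidden layer has width $w=12pN$. The vector $\theta$ lists all weights and biases, and its length is $H_N\le Lw(w+1)$. Replacing $f_0$ by $f_\theta$ gives the law $P_\theta$. The squared Hellinger distance is
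$$
d^2(P_\theta,P_0)=1-\mathbb E_X\exp\Big\{-\frac{(f_\theta(X)-f_0(X))^2}{8\sigma^2}\Big\},
$$
which we abbreviate to $d^2$.

### 2.2 Spike-and-slab prior

The prior $\pi$ draws an architecture $(N,s)$ with probability $\pi(N,s)$, and then a uniformly random set $\gamma\subset\{1,\dots,H_N\}$ of size $s$. Coefficients outside $\gamma$ are zero. Those in $\gamma$ are independent with law $\mathcal M_0$, which is either $\mathcal U([-B_0,B_0])$ with $B_0>1$, or $\mathcal N(0,\sigma_0^2)$. A fixed architecture corresponds to $\pi(N,s)=1$.

We regard the labels $N,s,\gamma$ as part of $\theta$. The parameter space $\Theta$ consists of all $\theta$ with $\pi(N,s)>0$ whose coefficients vanish outside $\gamma$ and lie in the support of $\mathcal M_0$ on $\gamma$.

## 3 Variational Inference

As in [1], a member of the variational family $\mathcal Q$ fixes $(N,s)$ and treats the coordinates independently. Each coordinate has a Bernoulli inclusion indicator and a slab of the same type as $\mathcal M_0$: uniform on a subinterval of $[-B_0,B_0]$, or Gaussian with arbitrary mean and variance. Inclusion probabilities $0$ and $1$ are allowed.

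Put
$$
l_n(\theta)=\frac1{2\sigma^2}\sum_{i=1}^n\big\{(Y_i-f_\theta(X_i))^2-\epsilon_i^2\big\},
\qquad
J(q)=\int l_n\,dq+\mathrm{KL}(q\|\pi).
$$
The KL divergence of $q$ from the exact posterior differs from $J(q)$ by a quantity that does not depend on $q$. The VB posterior $\widehat q$ is therefore a minimizer of $J$ over $\mathcal Q$. Since $\mathrm{KL}(q\|\pi)$ contains the term $-\log\pi(N,s)$, this minimization includes the penalized ELBO selection of [1].

## 4 VB Posterior Contraction

The two lemmas of this section hold for any prior on $(N,s)$. All proofs are in the appendices. Let
$$
\mathcal E=\Big\{\sum_{i=1}^n\epsilon_i^2\le2\sigma^2n\Big\},\qquad \beta_\theta=1\vee\|\theta\|_\infty .
$$
The first lemma is the ELBO estimate. It is deterministic, so it holds for all networks at once.

**Lemma 4.1.** *There is a constant $K\ge1$ such that, with*
$$
A(\theta)=\log\frac1{\pi(N,s)}+K\big\{s\log n+Ls\log(w\beta_\theta)+\|\theta\|_2^2\big\},
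$$
*on the event $\mathcal E$ every $\theta\in\Theta$ with $l_n(\theta)\le n$ satisfies*
$$
J(\widehat q)\le l_n(\theta)+A(\theta). \tag{1}
$$

The second lemma turns (1) into a risk bound. Since $l_n\ge-n$ on $\mathcal E$, values of $A$ above $2n$ are never needed. Define
$$
\bar A=A\wedge2n,\qquad \Lambda(c)=\log\int e^{c\bar A}\,d\pi .
$$

**Lemma 4.2.** *Fix $c\in(0,1/2]$, $t>0$ and $\theta^*\in\Theta$. With probability at least $1-2e^{-t}-e^{-n/7}$,*
$$
2cn\int d^2\,d\widehat q\le\frac n{\sigma^2}\|f_{\theta^*}-f_0\|_\infty^2+\bar A(\theta^*)+\Lambda(c)+2t. \tag{2}
$$

To state the rates of [1], take $B=B_0$ for the uniform slab and a fixed $B\ge2$ for the Gaussian slab. For constants $M,\delta\ge1$, the approximation, variational and estimation errors are
$$
\begin{aligned}
\xi_n(N,s)&=\inf\big\{\|f_\theta-f_0\|_\infty^2:\ \theta\in\mathbb R^{H_N},\ \|\theta\|_0\le s,\ \|\theta\|_\infty\le B\big\},\\
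r_n(N,s)&=\frac{Ls\log(12BpN)+s\log(nL/s)}n,\\
\varepsilon_n^2(N,s)&=M^2\,\frac{Ls\log(pN)+s\log(nL/s)}n\,\log^{2\delta}n .
\end{aligned}
$$

**Theorem 4.1.** *Let the architecture $(N,s)$ be given, with $1\le s\le H_N$. For every $t>0$, with probability at least $1-2e^{-t}-e^{-n/7}$,*
$$
\int d^2\,d\widehat q\le C\Big\{\xi_n+\frac{Ls\log(nw)+t}n\Big\}. \tag{3}
$$
*If $\max\{s\log(nL/s),\,Ls\log(pN)\}=o(n)$, then with probability tending to one,*
$$
\int d^2\,d\widehat q\le C(\varepsilon_n^2+r_n+\xi_n). \tag{4}
$$

Inequality (4) is Theorem 4.1 of [1]. It follows from (3) unless $p=N=1$, when the factor $\log(pN)$ in $\varepsilon_n^2$ vanishes. The covering computation in [1] passes over that case by absorbing $\log(12pN+1)$ into $\log(pN)$. We treat it in Appendix B, which is used nowhere else.

## 5 Adaptive Architecture Selection

Now only the depth $L$ is given. The architecture has the prior
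$$
\pi(N)=\frac{\lambda^N}{(e^\lambda-1)N!}\quad(N\ge1),\qquad
\pi(s\mid N)\propto e^{-\lambda_ss}\quad(0\le s\le H_N), \tag{5}
$$
where $\lambda>0$ is fixed and the hyperparameter $\lambda_s$ satisfies $\lambda_s\ge aL\log n$. The constant $a>0$ may be arbitrarily small.

Let $(N^*,s^*)$ minimize $r_n+\xi_n$, and let $r_n^*,\xi_n^*$ be the two terms at the minimizer. Put
$$
\varepsilon_n^{*2}=M^2\,\frac{Ls^*\log N^*+s^*\log(nL/s^*)}n\,\log^{2\delta}n .
$$
In [1] it is assumed that $\lambda_ss^*=o(n\varepsilon_n^{*2})$ and that the following conditions hold.

**Condition 5.1.** The quantity $\max\{Ls^*\log(pN^*),\,s^*\log(nL/s^*)\}$ tends to infinity and is $o(n^\alpha)$ for some $\alpha<1$.

**Condition 5.2.** $r_n^*\asymp\xi_n^*$.

**Condition 5.3.** $s^*\ge12pN^*+L$.

**Theorem 5.1.** *Use the prior (5). Suppose that $p\le n$ and that $n$ exceeds a constant depending on $a$. For each architecture $(N,s)$ and each $t>0$, with probability at least $1-2e^{-t}-e^{-n/7}$,*
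$$
\int d^2\,d\widehat q\le C\Big\{\xi_n(N,s)+\frac{\lambda_ss+N\log(eN)+t}n\Big\}. \tag{6}
$$
*In particular, suppose that $\lambda_ss^*=o(n\varepsilon_n^{*2})$ and that Conditions 5.1 and 5.3 hold. Then $p\le n$ holds automatically for large $n$, and with probability tending to one,*
$$
\int d^2\,d\widehat q\le C(\varepsilon_n^{*2}+r_n^*+\xi_n^*). \tag{7}
$$

Inequality (7) is Theorem 5.1 of [1], obtained here without Condition 5.2.

**Remark.** The proofs use $\mathcal Q$ only through the fact that it contains the distributions $q_\theta$ of Section A.1. Both theorems therefore hold for any larger family. Taking all probability measures gives the same bounds for the exact posterior.

## 6 Summary

One ELBO estimate does two jobs in this proof. At the best network it bounds the objective from above. At all other networks it bounds $l_n$ from below, and so controls overfitting without tests. Adaptation requires only an exponential moment of the prior, and the selected width and sparsity never have to be located.

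## Appendix A: Technical Details

### A.1 Proof of Lemma 4.1

If $s=0$, the point mass at $\theta$ lies in $\mathcal Q$ and gives (1). Let $s\ge1$, write $\beta=\beta_\theta$, and set $h=n^{-1}(4w\beta)^{-L}$. Let $q_\theta$ be the law of the parameter $\theta'$ that has the same labels as $\theta$ and the coefficients
$$
\theta'_j=\theta_j+hZ_j,\qquad j\in\gamma,
$$
with independent $Z_j$. For the Gaussian slab, $Z_j$ is standard normal. For the uniform slab, $Z_j$ is uniform on $[-1,0]$ if $\theta_j\ge0$ and on $[0,1]$ otherwise, so that $|\theta_j'|\le B_0$. In both cases $q_\theta\in\mathcal Q$, and hence $J(\widehat q)\le J(q_\theta)$.

*The KL term.* The divergence of an active coordinate from $\mathcal M_0$ is
$$
\log\frac{2B_0}h\qquad\text{or}\qquad\log\frac{\sigma_0}h+\frac{\theta_j^2+h^2}{2\sigma_0^2}-\frac12,
$$
according to the slab. The choice of $\gamma$ contributes $\log\binom{H_N}s\le2s\log(1/h)$, because $H_N\le h^{-2}$. Therefore
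$$
\mathrm{KL}(q_\theta\|\pi)\le\log\frac1{\pi(N,s)}+3s\log\frac1h+C\big(s+\|\theta\|_2^2\big). \tag{8}
$$

*The likelihood term.* Let $Z=\max_j|Z_j|$, $\eta=hZ$ and $G=2w\beta e^\eta$. Every unit has at most $w$ inputs and one bias. The coefficients of both networks are bounded by $\beta+\eta$, and $(w+1)(\beta+\eta)\le G$. By induction, the outputs of layer $k$ are bounded by $G^k$ on $[-1,1]^p$.

Let $D_k$ be the largest difference between corresponding outputs of layer $k$ in the two networks, over all inputs. The ReLU is 1-Lipschitz, so $D_0=0$ and $D_k\le GD_{k-1}+\eta G^k$. Using $Lh(2w\beta)^L\le1/n$ and $Lh\le1$, we get
$$
\|f_{\theta'}-f_\theta\|_\infty=D_L\le L\eta G^L\le\frac{Ze^Z}n\le\frac{e^{2Z}}n .
$$
On $\mathcal E$, the assumption $l_n(\theta)\le n$ gives $\sum_i(Y_i-f_\theta(X_i))^2\le4\sigma^2n$. Expanding the squares and applying the Cauchy–Schwarz inequality,
$$
l_n(\theta')-l_n(\theta)\le\frac{2nD_L}\sigma+\frac{nD_L^2}{2\sigma^2}\le Ce^{4Z}\le C\sum_{j\in\gamma}e^{4|Z_j|}.
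$$
Integrating over the $Z_j$ yields
$$
\int l_n\,dq_\theta\le l_n(\theta)+Cs. \tag{9}
$$
Add (8) and (9), and use $\log(1/h)\le\log n+2L\log(w\beta)$. ∎

### A.2 Proof of Lemma 4.2

Put $T=n\sigma^{-2}\|f_{\theta^*}-f_0\|_\infty^2+\bar A(\theta^*)+t$. The left side of (2) is at most $n$, and $\Lambda(c)\ge0$. We may therefore assume $T<n$, and then $\bar A(\theta^*)=A(\theta^*)$.

Since $\mathbb E\exp\{\sum_i\epsilon_i^2/(4\sigma^2)\}=2^{n/2}$, Markov's inequality gives $\mathbb P(\mathcal E^c)\le(2/e)^{n/2}\le e^{-n/7}$. Also, for every real $u$, integrating out the Gaussian noise gives
$$
\mathbb E\,e^{-ul_n(\theta)}=\Big(\mathbb E_X\exp\Big\{-\frac{u(1-u)(f_\theta(X)-f_0(X))^2}{2\sigma^2}\Big\}\Big)^n. \tag{10}
$$

*Step 1: the tempered inequality.* Take $u=1-c$ in (10). The number $\rho=4c(1-c)$ lies in $[2c,1]$, so the concavity of $x\mapsto x^\rho$ gives
$$
\mathbb E\,e^{-(1-c)l_n(\theta)}\le(1-d^2)^{\rho n}\le e^{-2cnd^2}.
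$$
Let $g=2cnd^2-(1-c)l_n+c\bar A$. By Fubini's theorem, $\mathbb E\int e^g\,d\pi\le e^{\Lambda(c)}$. Hence $\log\int e^g\,d\pi\le\Lambda(c)+t$ with probability at least $1-e^{-t}$.

If $J(q)<\infty$, then both terms of $J(q)$ are finite, because $l_n$ is bounded below. Jensen's inequality gives
$$
\int g\,dq-\mathrm{KL}(q\|\pi)=\int\log\frac{e^g}{dq/d\pi}\,dq\le\log\int e^g\,d\pi .
$$
On the event just described, every such $q$ therefore satisfies
$$
2cn\int d^2\,dq\le J(q)-c\int(l_n+\bar A)\,dq+\Lambda(c)+t. \tag{11}
$$

*Step 2: Lemma 4.1 at $\theta^*$.* By (10) with $u=-1$ and Markov's inequality, $l_n(\theta^*)\le n\sigma^{-2}\|f_{\theta^*}-f_0\|_\infty^2+t$ with probability at least $1-e^{-t}$. Work on the intersection of this event, the event of Step 1, and $\mathcal E$. There $l_n(\theta^*)<n$, so Lemma 4.1 gives $J(\widehat q)\le T<n$.

*Step 3: Lemma 4.1 everywhere.* We claim that
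$$
l_n(\theta)+\bar A(\theta)\ge J(\widehat q)\qquad\text{for all }\theta\in\Theta .
$$
If $l_n(\theta)\le n$ and $A(\theta)\le2n$, this is Lemma 4.1. Otherwise the left side is at least $n$, because $\bar A\ge0$ and $l_n\ge-n$. Inserting the claim into (11) with $q=\widehat q$ gives
$$
2cn\int d^2\,d\widehat q\le(1-c)J(\widehat q)+\Lambda(c)+t\le T+\Lambda(c)+t,
$$
which is (2). ∎

### A.3 Proof of Theorem 4.1

We first record three facts that are used for both theorems.

(a) If $\|\theta\|_2^2\ge2n$, then $\bar A(\theta)\le\|\theta\|_2^2$. Otherwise $\beta_\theta\le n$. In both cases,
$$
\bar A(\theta)\le\log\frac1{\pi(N,s)}+2K\big\{Ls\log(nw)+\|\theta\|_2^2\big\}. \tag{12}
$$

(b) For either slab there is a constant $u_0\in(0,1/2]$ with $\int e^{u_0x^2}\,d\mathcal M_0(x)\le2$. Given $(N,s)$, the prior mean of $e^{u_0\|\theta\|_2^2}$ is thus at most $2^s$.

(c) The infimum defining $\xi_n(N,s)$ is attained, by compactness. Enlarge the support of a minimizer to a set $\gamma$ of size $s$. This gives $\theta^*\in\Theta$ with $\|f_{\theta^*}-f_0\|_\infty^2=\xi_n(N,s)$ and $\|\theta^*\|_2^2\le B^2s$.

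Now let $\pi(N,s)=1$ and take $c=u_0/(2K)$. These facts give
$$
\Lambda(c)\le Ls\log(nw)+s\log2,\qquad\bar A(\theta^*)\le CLs\log(nw).
$$
Lemma 4.2 then yields (3).

For (4), suppose that $pN\ge2$; the case $p=N=1$ is in Appendix B. The growth assumption gives $s\le n$ for large $n$, so $\log(nL/s)\ge0$. Since $\log(nw)\le C\log(pN)\log n$, we have $Ls\log(nw)\le Cn\varepsilon_n^2$. Apply (3) with $t=n\varepsilon_n^2\to\infty$. ∎

### A.4 Proof of Theorem 5.1

Take $n$ so large that $e^{-\lambda_s/2}\le1/4$. The normalizing sum of $\pi(s\mid N)$ then lies in $[1,2]$, and so
$$
\log\frac1{\pi(N,s)}\le\lambda_ss+\log N!+CN .
$$
If $N\le n$, then $w\le12n^2$, and hence $Ls\log(nw)\le CLs\log n\le C\lambda_ss$. If $N>n$, then $\bar A\le2N$. Together with (12), this shows that for some constant $K'\ge1$,
$$
\bar A(\theta)\le K'\big\{\lambda_ss+\log N!+N+\|\theta\|_2^2\big\}\qquad\text{for all }\theta\in\Theta. \tag{13}
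$$
Take $c=u_0/K'$. By (13), fact (b) and $u_0\le1/2$,
$$
e^{\Lambda(c)}\le\frac1{e^\lambda-1}\sum_{N\ge1}\frac{(e\lambda)^N}{\sqrt{N!}}\ \sum_{s\ge0}\big(2e^{-\lambda_s/2}\big)^s\le C .
$$
For the parameter $\theta^*$ of fact (c), inequality (13) gives $\bar A(\theta^*)\le C\{\lambda_ss+N\log(eN)\}$. Lemma 4.2 now yields (6).

For (7), note that $pN^*\le n$ for large $n$. Indeed, either $pN^*=1$, or Condition 5.1 gives $s^*=o(n)$ and Condition 5.3 gives $pN^*\le s^*$. Using Condition 5.3 again,
$$
N^*\log(eN^*)\le s^*\log(en)\le C\lambda_ss^* .
$$
Apply (6) at $(N^*,s^*)$ with $t=\lambda_ss^*\to\infty$. The resulting bound is $C(\xi_n^*+\lambda_ss^*/n)$, and $\lambda_ss^*/n=o(\varepsilon_n^{*2})$. ∎

## Appendix B: The Boundary Case $p=N=1$ of (4)

Here $w=12$ and $s\le H_1\le156L$. For large $n$, the quantity $\kappa=Ls+s\log n$ therefore satisfies $\kappa\le Cnr_n$. For the uniform slab, $A\le C\kappa$ everywhere, and Lemma 4.2 with $c=1/2$ and $t=\kappa$ proves (4).

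For the Gaussian slab, (3) may lose a logarithm when $L$ is very large. We remove it with Warren's theorem [17], in the form given in [18]: *if $m\ge s$, then $m$ real polynomials of degree at most $L$ in $s$ variables take at most $(8eLm/s)^s$ sign vectors in $\{-1,0,1\}^m$.*

Condition on the covariates. Put $z_i=\epsilon_i/\sigma$ and $v_i(\theta)=(f_\theta(X_i)-f_0(X_i))/\sigma$. Then $-l_n(\theta)=\psi(v(\theta))$, where $\psi(v)=\langle z,v\rangle-\|v\|_2^2/2$. For each $\theta$ with $\|v(\theta)\|_\infty\le n$, round the coordinates of $v(\theta)$ toward zero to multiples of $1/n$. Let $V$ be the set of resulting vectors $\bar v$. It does not depend on the noise.

To count $V$, fix $\gamma$. Consider each index $i$ and each of the at most $2^{12L}$ ways of replacing every hidden ReLU by the identity or by zero. The hidden pre-activations at $X_i$, and the differences $v_i-k/n$ for integers $|k|\le n^2$, become polynomials of degree at most $L$ in the $s$ active coefficients. In total there are at most
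$$
m=n2^{12L}(12L+2n^2+1)
$$
polynomials, and $m\ge s$. Their signs determine the actual activation patterns, layer by layer, and then determine $\bar v$. Summing over $\gamma$ gives $|V|\le(156L)^s(8eLm)^s\le e^{C\kappa}$.

Each $e^{\psi(\bar v)}$ has conditional mean one. Hence $\max_V\psi\le C\kappa+t$ with probability at least $1-e^{-t}$. On $\mathcal E$ and for $n\ge8$, any $v=v(\theta)$ with $\psi(v)>0$ satisfies $\|v\|_2\le2\|z\|_2\le n$, and
$$
\psi(v)\le\psi(\bar v)+\|z\|_1/n\le\psi(\bar v)+2 .
$$
On these two events, therefore, $l_n\ge-C\kappa-t$ throughout $\Theta$.

Return to Section A.2 with the parameter $\theta^*$ of fact (c), for which $T\le C(\kappa+n\xi_n)+t$. As before we may assume $T<n$, and Step 2 gives $J(\widehat q)\le T$. Step 1 remains valid with $c=1/2$ and with $\bar A$ and $\Lambda$ replaced by zero. Thus, with probability at least $1-3e^{-t}-e^{-n/7}$,
$$
n\int d^2\,d\widehat q\le J(\widehat q)-\frac12\int l_n\,d\widehat q+t\le C(\kappa+n\xi_n+t).
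$$
Taking $t=\kappa\to\infty$ proves (4). ∎
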